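# Implicit Sinkhorn Gradients at Finite Depth Can Simulate Any Flow

Claude

*Autonomous unpublished manuscript*

| Sinkhorn iterations $\tau$ | Barycenter descent with implicit gradients | Result |
|---|---|---|
| $\tau\le 2$ | always converges, to a unique equilibrium | Theorem 2 |
| each $\tau\ge3$, for large $R$ | can simulate any flow, with two inputs | Theorem 5 |
| $\tau$ as large as $c\,e^{R}$ | can simulate any flow, with marginals accurate to $O(1/\tau)$ | Theorem 8 |
| $\tau\ge10(1+R)e^{R}$ | always converges, to a unique equilibrium | Theorem 2 |

*Table 1. Overview for mirror descent in continuous time. Here $R$ is the range of the cost divided by the regularization, and $c$ depends on the simulated flow and on the accuracy.*

## Abstract

Implicit differentiation of a Sinkhorn layer is derived at the exact transport plan but applied after finitely many iterations. We ask whether the resulting vector field still descends some function. For entropic barycenters, where it has been reported to be more stable than automatic differentiation, the answer is no. At every depth $\tau\ge3$, descent on this strictly convex problem can approximate any smooth flow, including flows with stable limit cycles or chaos. With at most two iterations, mirror descent always converges. It also always converges beyond a critical depth, which we determine to be $e^{(1+o(1))R}$ in terms of the cost-to-regularization ratio $R$. The lower bound is attained by a barycenter on three points in the plane.

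## 1. Introduction

A Sinkhorn layer [2] is usually run from a cold start for a fixed number $\tau$ of iterations. Eisenberger et al. [1] give a general implicit backward pass for it and bound the resulting gradient error in terms of the forward error. They also compute Wasserstein barycenters with this backward pass, and observe more stable results than with automatic differentiation (AD), even for $\tau=10$ [1, Fig. 4].

This observation raises a question that error bounds do not answer. AD returns the exact gradient of an approximate objective, so the corresponding descent flow cannot cycle. The implicit backward pass returns an approximate gradient of the exact objective. *Does it descend anything, and if not, what can the optimization do?*

We answer this question for the barycenter objective of [1], with squared Euclidean costs. Our contributions are:

1. We show that truncated Sinkhorn iterations can be programmed through the input measure. Consequently, at every depth $\tau\ge3$, descent with two inputs can simulate any smooth flow (Theorem 5).
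2. We show that this persists at depths exponential in $R$, when the forward pass is nearly feasible. A barycenter on $n\ge3$ points can then simulate any flow of the full dimension $n-1$ (Theorem 8).
3. We prove convergence results that make these thresholds sharp: three iterations, two inputs, three points, and the exponent in $e^{R}$ (Theorem 2).

## 2. Related work

Descent along Sinkhorn potentials is a standard way to optimize entropic transport losses [3, 4]. The effect of truncation has mostly been studied as an estimation error. Ablin et al. [5] compare the asymptotic accuracy of analytic, automatic and implicit gradients. Pauwels and Vaiter [6] prove linear convergence of unrolled derivatives, and Forde [7] bounds truncation errors using Dobrushin coefficients. He et al. [8] bound the error of truncated Sinkhorn velocity fields and note that their bounds do not identify these fields as gradients. Inexact-oracle arguments [9], combined with rates for the Sinkhorn dual [10], give approximate optimality. None of these results describes the dynamics that remain within the error tolerance.

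The closest negative results we know concern other truncated algorithms. Contrastive divergence is not a gradient field and can cycle under a specially designed regularizer [11]. Iterated local steps in federated learning need not be conservative [12]. In our constructions the objective is the standard one, and only the data are chosen.

Our notion of universality follows Smale's theorem on competitive systems [13] and its analogue for learning in games [14]. Continuous-time and low-temperature limits of the Sinkhorn algorithm are studied in [15, 16]. We use limits of both kinds to prescribe how the output depends on the marginal. To our knowledge, no cycling or universality result was known for truncated Sinkhorn gradients.

## 3. Background

**Entropic barycenters.** Fix points $x_1,\dots,x_n$ in Euclidean space, called *sites*, and a regularization $\lambda>0$. An *input* is a finitely supported probability measure $\nu=\sum_jb_j\delta_{y_j}$. Its atom $j$ has the cost vector $c_j\in\mathbb R^n$ with entries $c_{ij}=\|x_i-y_j\|^2/\lambda$. For a probability vector $a$, let $\mathrm{OT}(a,\nu)$ be the minimum of
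$$\ell(P)=\lambda\sum_{i,j}P_{ij}\,(c_{ij}+\log P_{ij}-1)$$
over plans with marginals $a$ and $b$. The barycenter $a^*$ of inputs $\nu_1,\dots,\nu_K$, with positive weights $w_k$ summing to one, minimizes the strictly convex function $\sum_kw_k\mathrm{OT}(a,\nu_k)$. This is the problem of [1, Sec. 5.2].

We write $a=\operatorname{softmax}(\alpha)$ and regard logits and potentials as elements of $E=\mathbb R^n/\mathbb R\mathbf 1$. A norm on $E$ is $\operatorname{osc}f=\max_if_i-\min_if_i$. The *cost range* $R$ is the maximum of $\operatorname{osc}c_j$ over all atoms of all inputs.

**Sinkhorn iterations.** Let $\operatorname{lse}$ denote log-sum-exp. For one input, define
$$\Psi(f)=\sum_jb_j\operatorname{lse}(f-c_j),\qquad T(f)=f-\log\nabla\Psi(f).$$
Equivalently,
$$e^{-T(f)_i}=\sum_jb_j\exp\bigl(-c_{ij}-\operatorname{lse}(f-c_j)\bigr).\tag{1}$$
We follow the implementation in [1, App. A], which starts from the Gibbs kernel and normalizes first columns, then rows. Its row potentials satisfy
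$$f^0=0,\qquad f^{t+1}=\log a+T(f^t).\tag{2}$$
It returns $P^{(\tau)}_{ij}=\exp(f_i^\tau+g_j^\tau-c_{ij})$, where $g^\tau_j=\log b_j-\operatorname{lse}(f^{\tau-1}-c_j)$. The iterates converge to the exact potential $f^*$, and $a^*$ is characterized by $\sum_kw_kf_k^*=0$ in $E$.

**Specifying inputs.** As elements of $E$, the iterates do not change if we rescale $b$, add a constant to a cost vector, or replace $\log a$ by $\alpha$. If the sites are affinely independent, every element of $E$ is the cost vector of a point in their affine hull. We can then specify an input by any finite list of positive masses and cost vectors. A single atom with cost vector $c$ gives
$$f^\tau=\alpha+c\qquad\text{for every }\tau\ge1.\tag{3}$$

## 4. Method

### 4.1. Problem formulation

The backward pass of [1], as implemented there, sets $P=P^{(\tau)}$ and solves
$$\begin{bmatrix}\operatorname{diag}(P\mathbf 1)&P\\P^\top&\operatorname{diag}(P^\top\mathbf 1)\end{bmatrix}\begin{bmatrix}\nabla_a\ell\\\nabla_b\ell\end{bmatrix}=\begin{bmatrix}(P\odot\nabla_P\ell)\mathbf 1\\(P\odot\nabla_P\ell)^\top\mathbf 1\end{bmatrix}.\tag{4}$$
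For the barycenter loss its output is explicit (proof in Sec. A.1).

**Lemma 1.** *At every depth, the solution of (4) satisfies $\nabla_a\ell=\lambda f^\tau$ in $E$.*

Our results therefore also apply to the common practice of using the last Sinkhorn potential as a gradient. Absorbing $\lambda$ into time, descent takes the form
$$\dot\alpha=-H(\alpha)\,\Phi(\alpha),\qquad\Phi(\alpha)=\sum_kw_kf_k^\tau(\alpha).\tag{5}$$
We consider two choices of $H$. The *mirror flow* has $H=I$. The *softmax flow* has $H=\operatorname{diag}(a)-aa^\top$ and is ordinary gradient descent on the logits. Both have the same equilibria.

Let $V$ be a smooth vector field on $\mathbb R^d$, and let $\mathbb B$ be the closed unit ball. We say that (5) *simulates $V$ to accuracy $\delta$* if there is a $C^1$ embedding of $\mathbb B$ in $E$ with two properties:

- Its image is locally invariant and normally attracting. This is automatic when $d=n-1$.
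- In the coordinate $z\in\mathbb B$, the flow is $\dot z=\kappa\tilde V(z)$, where $\kappa>0$ is constant and $\|\tilde V-V\|_{C^1(\mathbb B)}<\delta$.

### 4.2. Convergent regimes

We first identify the cases in which no complicated behavior occurs. The proof is in Sec. A.2.

**Theorem 2 (Convergence).** *Suppose that one of the following holds:*

1. *$\tau\le2$;*
2. *$n=2$;*
3. *$K=1$;*
4. *$\tau\ge10(1+R)e^R$.*

*Then $\Phi$ has exactly one zero, and every trajectory of the mirror flow converges to it.*

The last condition does not involve the number of sites or the masses.

### 4.3. Universality from three iterations on

In this subsection we number the sites $0,\dots,n-1$, call site $0$ the *ground*, and normalize $\alpha_0=0$. A *gate* that reads a nonempty set $\mathcal I$ of sites is a function
$$h(u)=-\log\sum_r\frac{\beta_r}{\sum_{l\in\mathcal I}p_{rl}\,e^{u_l}},\qquad\beta_r>0,\quad p_{rl}>0,\tag{6}$$
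with finitely many terms. For example, the copy $h(u)=u_l$ is a gate.

A *program* assigns a gate $h_i^t$ to each site $i\ne0$ and each step $1\le t\le\tau$. Within each step, the relation "$i$ reads $l$" must be acyclic, so in particular no site reads itself. The output of the program is $u^\tau(\alpha)$, where
$$u^0=0,\qquad u_0^t=0,\qquad u_i^t=\alpha_i+h_i^t(u^{t-1}).$$

Below, convergence in $C^\infty_{\rm loc}$ means locally uniform convergence of all derivatives. The next two lemmas are proved in Secs. A.3 and A.4.

**Lemma 3 (Programs).** *Let the sites be affinely independent. For every program there are a vector $F$ and inputs $\nu_L$ such that $f^\tau(\alpha)-LF\to u^\tau(\alpha)$ in $C^\infty_{\rm loc}$ as $L\to\infty$.*

**Lemma 4 (Gates).** *Let $\theta$ be a positive probability vector on $\mathcal I$. Let $\psi:\mathbb R^{\mathcal I}\to\mathbb R$ be smooth and invariant under adding multiples of $\mathbf 1$. Then there are gates $h_\epsilon$ with $h_\epsilon(u)=\langle\theta,u\rangle+\epsilon\psi(u)+o(\epsilon)$ in $C^\infty_{\rm loc}$ as $\epsilon\to0^+$.*

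**Theorem 5 (Universality at every depth).** *Fix $\tau\ge3$, $\lambda>0$, any $6d+1$ affinely independent sites, and either of the two flows. For every smooth vector field $V$ on $\mathbb R^d$ and every $\delta>0$, there are two inputs, with weights $3/4$ and $1/4$, for which (5) simulates $V$ to accuracy $\delta$. The second input is a single point.*

*The embedded ball is close to a flat ball whose radius does not depend on $\tau$, $V$ or $\delta$. For the mirror flow, this radius can be prescribed arbitrarily.*

*Proof sketch.* The last row normalization contributes the restoring term $\alpha$ to $\Phi$. A program routes the contributions of the two preceding normalizations so that they cancel this term on a $d$-dimensional subspace. On that subspace, the dynamics are governed by the small term $\epsilon\psi$, which is arbitrary. The second input removes the offset $LF$. Details are in Sec. A.5. ∎

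### 4.4. Universality at exponential depth

The preceding construction uses large costs and a forward pass that is far from feasible. We now give one in which the forward pass is nearly feasible and $R$ grows only like $\log\tau$.

Identify $E$ with $\mathbf 1^\perp$, let $\mathbb B$ be its Euclidean unit ball, and put $e_{il}=e_i-e_l$. A *circuit* consists of a vector $v\in E$ with distinct entries, a duration $t_*$, and a function $g_{il}$ for each pair with $v_i>v_l$. Each $g_{il}$ is smooth, nondecreasing, zero on $(-\infty,2]$ and eventually constant. The *circuit map* is $\phi(z)=u(t_*)$, where
$$\dot u=v-\sum_{v_i>v_l}g_{il}(u_i-u_l)\,e_{il},\qquad u(0)=z\in\mathbb B.\tag{7}$$
The following lemmas are proved in Secs. A.6 and A.7.

**Lemma 6 (Circuits).** *Let the sites be affinely independent. Given circuit maps $\phi_1,\dots,\phi_N$ and $\delta>0$, there are constants $\Omega,C>0$ and vectors $o_k\in E$ with the following property. For every sufficiently large $\tau$, there are inputs $\nu_k$ with at most $C$ atoms and cost range at most $\log\tau+C$ such that*
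$$\bigl\|\Omega^{-1}f_k^\tau(\Omega z/\tau)-o_k-\phi_k(z)\bigr\|_{C^1(\mathbb B)}<\delta.$$
*At these logits, $\operatorname{osc}(f_k^\tau-f_k^{\tau-1})\le C/\tau$.*

**Lemma 7 (Density).** *For $n\ge3$, the convex cone generated by circuit maps and constant maps is dense in $C^1(\mathbb B,E)$.*

Combining the two lemmas gives the second main result (proof in Sec. A.8).

**Theorem 8 (Universality at exponential depth).** *Fix $\lambda>0$ and $n\ge3$ affinely independent sites. For every smooth vector field $V$ on $\mathbb R^{n-1}$ and every $\delta>0$, there is a constant $C$ such that every sufficiently large $\tau$ admits a barycenter problem with these properties:*

1. *It has at most $C$ inputs, each with at most $C$ atoms, and $R\le\log\tau+C$.*
2. *Both flows simulate $V$ to accuracy $\delta$ on a ball of radius $\Theta(1/\tau)$ around $\alpha=0$.*
3. *On this ball, every row and column sum of every returned plan is correct up to a factor $e^{\pm C/\tau}$.*

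Let $\tau^*(R)$ be the least depth from which on every mirror trajectory converges, for every problem of cost range at most $R$. Apply Theorem 8 with $n=3$, a field with a hyperbolic limit cycle, and $\tau=\lfloor e^{R-C}\rfloor$. Together with Theorem 2, this gives:

**Corollary 9 (Critical depth).** *There is an absolute constant $c>0$ such that, for all large $R$,*
$$c\,e^R\le\tau^*(R)\le\bigl\lceil10(1+R)e^R\bigr\rceil.$$

### 4.5. Practical considerations

**Size of the oscillations.** The ball in Theorem 8 has to shrink. The next bound combines the standard arguments of [9, 10], and Sec. A.9 gives a proof.

**Proposition 10.** *For $\tau\ge2$, every mirror trajectory satisfies*
$$\limsup_{S\to\infty}\frac1S\int_0^S\mathrm{KL}(a(s)\,\|\,a^*)\,ds\le\frac{2R^2}{\tau-1}.$$

Thus polynomial depth makes the barycenter accurate on average, while exponential depth is needed to guarantee that the descent comes to rest.

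**Comparison with AD.** With AD, the function $\sum_kw_k\ell(P_k^{(\tau)})$ decreases strictly along every nonconstant trajectory of either flow. Periodic orbits are therefore impossible at every depth. For the implicit gradient, a periodic orbit shows that no such function exists.

## 5. Examples

**Limit cycles on a triangle.** Let $z^\perp$ be the rotation of $z\in\mathbb R^2$ by a right angle, and put
$$V(z)=z^\perp+\sin(2\pi N\|z\|^2)\,z.$$
This field has $N$ attracting hyperbolic cycles inside $\mathbb B$, and they persist under small $C^1$ perturbations. By Theorem 8, descent for a barycenter on three non-collinear points of the plane can have any number of stable limit cycles.

**Chaos.** Compact hyperbolic sets also persist under small $C^1$ perturbations [20]. Choosing a field on $\mathbb R^3$ with a suspended horseshoe gives descent with positive topological entropy. Four sites suffice at large depth, and 19 sites suffice at depth three.

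**A saddle from copy gates.** Take sites $0,\dots,4$ and $\tau=3$. In step 2, site 3 copies site 1 and site 4 copies site 2. In step 3, site $i$ copies site $i+1$ for $i=1,2,3$. All other gates copy the ground. The output is
$$u^3=(\alpha_1+\alpha_2,\ \ \alpha_1+\alpha_2+\alpha_3,\ \ \alpha_2+\alpha_3+\alpha_4,\ \ \alpha_4).$$
Add a single atom of weight $1/4$ to cancel the offset. The limiting field is then linear, with eigenvalues $1$, $1$ and $1\pm\frac34\sqrt2$. One of these is negative, so for large $L$ the mirror flow has a saddle.

## 6. Conclusion

At finite depth, the implicit Sinkhorn gradient of a strictly convex barycenter objective can produce arbitrary dynamics. In the worst case, this begins at exactly three iterations and ends after $e^{(1+o(1))R}$ iterations. Nearly correct marginals do not rule it out.

**Limitations.** The inputs are constructed, and we do not claim that cycles occur in the image experiments of [1]. We treat cold starts and continuous time, not warm starts or Adam. Global convergence is proved only for the mirror flow. The bounds in Corollary 9 differ by a factor of order $R$.

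## A. Proofs

### A.1. Proof of Lemma 1

At $P^{(\tau)}$ we have $(\nabla_P\ell)_{ij}=\lambda(c_{ij}+\log P_{ij})=\lambda(f_i^\tau+g_j^\tau)$. Substitution shows that $(\lambda f^\tau,\lambda g^\tau)$ solves (4). The matrix in (4) has the quadratic form $\sum_{i,j}P_{ij}(u_i+v_j)^2$. Since $P>0$, its kernel is spanned by $(\mathbf 1,-\mathbf 1)$. ∎

### A.2. Proof of Theorem 2

We first collect standard facts about one input. Put $p_j=\operatorname{softmax}(f-c_j)$ and $q=1-e^{-R}$. The Jacobian $M(f)=DT(f)$ has entries
$$M_{il}=\sum_jA_{ij}\,p_{lj},\qquad A_{ij}=\frac{b_jp_{ij}}{\nabla\Psi(f)_i}.$$
It is stochastic. It is also self-adjoint and positive semidefinite for the inner product weighted by $\nabla\Psi(f)$. The bound $p_j\ge e^{-R}\operatorname{softmax}(f)$ and formula (1) give, respectively,
$$\operatorname{osc}(My)\le q\operatorname{osc}y,\qquad\operatorname{osc}T(f)\le R.\tag{8}$$
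In particular, $\Phi(\alpha)-\alpha$ is bounded, so $\Phi$ has a zero by Brouwer's theorem.

Let $\mathcal D_a(f)=\langle a,f\rangle-\Psi(f)$. Jensen's inequality gives $\Psi(f+y)-\Psi(f)\le\log\langle\nabla\Psi(f),e^y\rangle$. Taking $y=\log(a/\nabla\Psi(f))$ yields
$$\mathcal D_a(\log a+T(f))\ge\mathcal D_a(f)+\mathrm{KL}(a\,\|\,\nabla\Psi(f)).\tag{9}$$
Finally, for any fixed probability vector $a^\circ$, the mirror flow satisfies
$$\frac d{ds}\mathrm{KL}(a^\circ\|a)=-\langle a-a^\circ,\Phi\rangle.\tag{10}$$

**Case 1.** By (2) and (8), the map $\Phi(\alpha)-\alpha$ is $q$-Lipschitz. Variation of constants and Grönwall's inequality show that any two trajectories approach each other at the rate $e^{-(1-q)s}$.

**Case 2.** The space $E$ is a line, on which each $M$ acts as a nonnegative scalar. Differentiating (2) gives $\Phi'\ge1$.

**Case 3.** At $a^\circ=\nabla\Psi(0)$ all iterates vanish. For any $a$, convexity of $\Psi$ and (9) give
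$$\langle a-a^\circ,f^\tau\rangle\ge\mathcal D_a(f^\tau)-\mathcal D_a(0)\ge\mathrm{KL}(a\|a^\circ).$$
By (10), $\mathrm{KL}(a^\circ\|a)$ is a strict Lyapunov function, and its sublevel sets in $E$ are compact.

**Case 4.** Fix $a$ and one input. Write $M_t=M(f^t)$ and $M_*=M(f^*)$, and let $\langle\cdot,\cdot\rangle_a$ be the $a$-weighted inner product. Recall that $\nabla\Psi(f^*)=a$.

For $t\ge1$, (8) gives $\operatorname{osc}(f^t-f^*)\le2Rq^{t-1}$. It also gives $p_{lj}\le e^{2R}a_l$ at $f^t$ and at $f^*$, so the entries $(i,l)$ of $M_t$ and $M_*$ are at most $e^{2R}a_l$. Both $\log A_{ij}$ and $\log p_{lj}$ are 1-Lipschitz in $f$ for the oscillation norm, so $\log M_{il}$ is 2-Lipschitz. Hence, for every $y$,
$$\operatorname{osc}(M_*y)\le2e^{2R}\|y\|_a,\qquad\operatorname{osc}((M_t-M_*)y)\le8Rq^{t-1}e^{2R}\|y\|_a.\tag{11}$$

Let $\langle\xi,\mathbf 1\rangle_a=0$ and $\|\xi\|_a=1$. The derivatives $y^t=D_\alpha f^t[\xi]$ satisfy $y^1=\xi$ and $y^{t+1}=\xi+M_ty^t$. Put $y^*=\sum_{r\ge0}M_*^r\xi$. On centered vectors, the spectrum of $M_*$ lies in $[0,q]$. Together with (8) and (11), this gives
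$$\langle\xi,y^*\rangle_a\ge1,\qquad\|y^*\|_a\le e^R,\qquad\operatorname{osc}(y^1-y^*)\le2e^{3R}.$$
Iterating $y^{t+1}-y^*=M_t(y^t-y^*)+(M_t-M_*)y^*$ yields
$$\operatorname{osc}(y^\tau-y^*)\le q^{\tau-2}e^{3R}(2+8R\tau).$$
Write $\tau=me^R$ with $m\ge10(1+R)$. The right side is at most
$$10m\,e^{2+5R-m}\le10m\,e^{-3-m/2}<1.$$
Since $|\langle\xi,y\rangle_a|\le\frac12\operatorname{osc}y$, we conclude that $\langle\xi,y^\tau\rangle_a\ge\frac12$.

Average this inequality over the inputs. Then integrate it along the segment from an equilibrium $a^\circ$ to $a$, using the direction $(a-a^\circ)/a'$ at the point $a'$. The result is
$$\langle a-a^\circ,\Phi(\alpha)\rangle\ge\tfrac12\langle a-a^\circ,\log a-\log a^\circ\rangle\ge\tfrac12\mathrm{KL}(a^\circ\|a).$$
Equation (10) now gives exponential convergence to $a^\circ$, and hence uniqueness. ∎

### A.3. Proof of Lemma 3

Put $v_0^t=0$. For $i\ne0$, choose speeds $v_i^t\in\{3,6,9,\dots\}$ such that:

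- $v_i^t>v_l^t$ whenever $i$ reads $l$ in step $t$;
- $v_i^t>v_l^s$ for all $l$ and all $s>t$.

Acyclicity makes this possible. Set $F^t=\sum_{s\le t}v^s$, $F=F^\tau$ and $B=2+\max_lF_l$.

**The atoms.** Consider term $r$ of the gate $h_i^t$, which reads $\mathcal I$. Define heights
$$\eta_l=\begin{cases}0,&l\in\mathcal I,\\-1,&l\in\{0,i\}\setminus\mathcal I,\\-B,&\text{otherwise.}\end{cases}$$
Put $\gamma=v_i^t-1$, and let $p_{rl}=1$ for $l\notin\mathcal I$. For this term we create an atom with
$$\text{mass }\ \beta_re^{-L\gamma},\qquad\text{costs }\ c_l=L(F_l^{t-1}-\eta_l)-\log p_{rl}.$$
We add one more atom, of mass $1$, with cost $0$ at the ground and cost $LB$ elsewhere.

**The one-step maps.** Define $T_L^s(u)=T(LF^{s-1}+u)-LF^s$. We claim that $T_L^s\to h^s$ in $C^\infty_{\rm loc}$, where $h_0^s(u)=u_0$.

For the atom of term $r$ above, put $\eta_l^s=\eta_l+F_l^s-F_l^{t-1}$ and $m^s=\max_l\eta_l^s$. By (1), its contribution to $\exp(-T_L^s(u)_l)$ is
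$$O\bigl(e^{L\chi}\bigr),\qquad\chi=\eta_l^s-m^{s-1}-\gamma,$$
locally uniformly in $u$. The same bound holds for each derivative, because all derivatives of $\operatorname{lse}$ are bounded. There are three cases.

- If $s<t$, then $\eta_l^s\le0$, $m^{s-1}\ge\eta_0\ge-1$ and $\gamma\ge2$. Thus $\chi<0$.
- If $s>t$, then $\eta_l^s-m^{s-1}\le v_l^s\le v_i^t-3$. Thus $\chi<0$.
- If $s=t$, then $m^{t-1}=0$ and $\chi=\eta_l+v_l^t-v_i^t+1$. This is zero for $l=i$ and negative for every other $l$.

The only surviving contribution has $(s,l)=(t,i)$. It converges to $\beta_r/\sum_{l\in\mathcal I}p_{rl}e^{u_l}$, the required term of (6). At every step, the additional atom contributes $e^{-u_0}+o(1)$ at the ground and $o(1)$ elsewhere. This proves the claim.

By (2), the shifted iterates $f^s-LF^s$ obey the recursion $u\mapsto\alpha+T_L^s(u)$. Composing $\tau$ steps proves the lemma. ∎

### A.4. Proof of Lemma 4

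Let $\mu$ be the Dirichlet distribution with parameter $\theta$. Since $\sum_l\theta_l=1$, the classical Dirichlet average formula [17] states that
$$\int\langle p,e^u\rangle^{-1}\,d\mu(p)=e^{-\langle\theta,u\rangle}.$$
For a continuous function $\rho$ on the simplex, put $S_\rho(u)=\int\rho(p)\langle p,e^u\rangle^{-1}d\mu(p)$. Let $\mathcal S$ be the closure of this linear space in $C^\infty_{\rm loc}$.

Concentrating $\rho$ near a point and rescaling shows that $\mathcal S$ contains $\langle p,e^u\rangle^{-1}$ for every positive $p$. It therefore contains all derivatives of this function with respect to $p$ at $p=\mathbf 1$. These span the functions
$$Q(\operatorname{softmax}u)\big/\langle\mathbf 1,e^u\rangle,\qquad Q\text{ a polynomial}.$$
The function $\psi(u)e^{-\langle\theta,u\rangle}\langle\mathbf 1,e^u\rangle$ is shift invariant, so it is a smooth function of $\operatorname{softmax}u$. Polynomial approximation now shows that $\psi e^{-\langle\theta,\cdot\rangle}\in\mathcal S$.

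For fixed $\rho$ and small $\epsilon$, the measure $(1-\epsilon\rho)\mu$ is positive, and
$$-\log\int\frac{1-\epsilon\rho(p)}{\langle p,e^u\rangle}\,d\mu(p)=\langle\theta,u\rangle+\epsilon\,e^{\langle\theta,u\rangle}S_\rho(u)+O(\epsilon^2).$$
Approximate this measure weakly by finitely supported measures in the open simplex. The resulting gates converge to the left side in $C^\infty_{\rm loc}$. A diagonal choice of $\rho$ and of the discretization finishes the proof. ∎

### A.5. Proof of Theorem 5

**Invariant manifolds.** We use Fenichel's theorem [18, 19] in the following form. Let a smooth field $G_0$ vanish on a subspace $Z$. Suppose that, at each point of a closed ball in $Z$, its derivative has $\operatorname{codim}Z$ eigenvalues with negative real part. Then near the ball there are $C^2$ coordinates $(z,\zeta)$, with $Z=\{\zeta=0\}$, in which $G_0$ has no $z$-component. Moreover, every sufficiently $C^1$-close field has a locally invariant, normally attracting graph over the ball. This graph tends to zero in $C^1$ with the perturbation.

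For a field $G_0+\epsilon G_1+o(\epsilon)$, the flow on the graph is therefore
$$\dot z=\epsilon\,\pi_zG_1(z)+o(\epsilon)\quad\text{in }C^1,\tag{12}$$
where $\pi_z$ is the spectral projection of $DG_0(z)$ onto $Z$.

**The program.** Divide the sites other than the ground into blocks $\mathsf A,\mathsf B,\mathsf C$ of size $2d$. Write a vector on one block as $(u^+,u^-)$, and let $S$ swap its two halves. Put
$$\varphi=\frac{1+\sqrt5}2,\qquad w=\frac34,\qquad\vartheta=\frac1{w\varphi}<1,\qquad\Theta=\vartheta S+\frac{1-\vartheta}{2d}\mathbf 1\mathbf 1^\top.$$
The matrix $\Theta$ is positive and stochastic. Fix a radius parameter $\varrho>0$ and a smooth field $Y$ on $\mathbb R^d$, and define
$$\psi(u)=\bigl(-Y(z),\,Y(z)\bigr),\qquad z=\frac{u^+-u^-}{2\varrho\varphi^2}.$$

In step $\tau-1$, blocks $\mathsf B$ and $\mathsf C$ copy $\mathsf A$. In step $\tau$, block $\mathsf A$ reads $\mathsf B$ through gates $\Theta u+\epsilon\psi(u)+o(\epsilon)$, and block $\mathsf B$ reads $\mathsf C$ through gates $\Theta u+o(\epsilon)$. Lemma 4 supplies these gates. All other gates copy the ground. Each step is acyclic, and $u^{\tau-2}=\alpha$ because $\tau\ge3$.

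Let the first input be given by Lemma 3. Let the second be one atom with cost vector $-3LF$, which cancels the offset by (3). Taking $L$ large enough for each $\epsilon$, we obtain in $C^\infty_{\rm loc}$
$$\Phi(\alpha)=\Lambda\alpha+\epsilon w\bigl(\psi(\alpha_{\mathsf A}+\alpha_{\mathsf B}),0,0\bigr)+o(\epsilon),\qquad\Lambda=I+w\begin{bmatrix}1&1&0\\1&0&1\\0&0&0\end{bmatrix}\otimes\Theta.$$

**The spectrum.** The $3\times3$ factor has eigenvalues $\varphi$, $-1/\varphi$ and $0$. Its right and left eigenvectors for $\varphi$ are $(\varphi,1,0)$ and $(\varphi,1,1/\varphi)$. The symmetric matrix $\Theta$ has eigenvalue $-\vartheta$ on the vectors $(z,-z)$, and its other eigenvalues lie in $\{\vartheta,1\}$.

Since $w\varphi\vartheta=1$ and $w/\varphi<1$, the matrix $\Lambda$ is diagonalizable with kernel
$$Z=\bigl\{\varrho\,(\varphi,1,0)\otimes(z,-z):z\in\mathbb R^d\bigr\},$$
and all its other eigenvalues are positive. On $Z$ we have $\alpha_{\mathsf A}+\alpha_{\mathsf B}=\varrho\varphi^2(z,-z)$.

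**The reduced flow.** For the mirror flow, apply (12) with $G_0=-\Lambda\alpha$. For any $\varrho$, it gives
$$\dot z=\epsilon\,\Gamma\,Y(z)+o(\epsilon),\qquad\Gamma=\frac{w\varphi}{\varrho(1+\varphi^2)}>0.$$
Take $Y=V$ and $\epsilon$ small.

For the softmax flow, $G_0=-H(\alpha)\Lambda\alpha$ also vanishes on $Z$, and $H(0)=I/n$ on $E$. For small $\varrho$, the spectral hypothesis holds by continuity. The scalar $\Gamma$ is replaced by a smooth matrix $\Gamma(z)$ with $n\Gamma(z)/\Gamma$ close to $I$. This matrix does not depend on $Y$ or $\tau$. Take $Y=\Gamma(z)^{-1}V$ near $\mathbb B$. ∎

### A.6. Proof of Lemma 6

We make three successive approximations. Each uses the $C^1$ dependence of solutions on the vector field over a fixed time interval, within a compact neighborhood of the trajectories.

**Step 1: replace the initial condition by a drift.** For large $L$, consider
$$\dot u=\frac z{L+t_*}+v-\sum_{v_i>v_l}g_{il}\bigl(\langle e_{il},u-Lv\rangle\bigr)e_{il},\qquad u(0)=0.\tag{13}$$
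Until time $L$, all arguments of the $g_{il}$ are below $2$. Hence $u(L)=Lv+Lz/(L+t_*)$. It follows that $u(L+t_*)-Lv\to\phi(z)$ in $C^1(\mathbb B)$ as $L\to\infty$. Fix a large $L$ and put $o=Lv$.

**Step 2: replace the functions $g_{il}$ by softmax terms.** Let $\sigma$ be the logistic function. As $\Omega\to\infty$,
$$\int\sigma(\Omega(r-c))\,g_{il}'(c)\,dc\to g_{il}(r)$$
uniformly, together with derivatives. Fix one large $\Omega$ for all the circuits, and approximate these integrals by Riemann sums with positive coefficients.

The map $f\mapsto e_l+\sigma(f_i-f_l-c)\,e_{il}$ is a $C^\infty_{\rm loc}$ limit of maps $\operatorname{softmax}(f-c')$. To see this, take $c'_i=c$ and $c'_l=0$, and send the other entries of $c'$ to infinity. Up to an arbitrarily small error, we may thus replace (13) by
$$\dot u=\frac z{L+t_*}+v'-\sum_j\beta_j\operatorname{softmax}(\Omega u-c_j),\tag{14}$$
with a constant vector $v'$ and finitely many $\beta_j>0$.

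**Step 3: realize the Euler scheme.** Put $\Delta=(L+t_*)/\tau$. Take atoms of mass $\Delta\Omega\beta_j$ with cost vectors $c_j$. For each site $i$, add an atom with
$$\text{mass }\ 1-\Delta\Omega v'_i,\qquad\text{cost vector }\ (\log\tau+C')(\mathbf 1-e_i).$$
For large $\tau$, all masses are positive and the cost range is $\log\tau+C'$. On compact subsets of $E$, together with derivatives,
$$\nabla\Psi(f)=\mathbf 1+\Delta\Omega\Bigl(-v'+\sum_j\beta_j\operatorname{softmax}(f-c_j)\Bigr)+O(e^{-C'}/\tau).$$

Substitute $f=\Omega u$ and $\alpha=\Omega z/\tau$ into (2). The result is the Euler scheme for (14) with step $\Delta$, up to a $C^1$ error $O(e^{-C'}+1/\tau)$ in the vector field. Apply the discrete Grönwall inequality to the iterates and to their $z$-derivatives. Choosing first $C'$ and then $\tau$ large gives the claimed approximation. The iterates stay in a fixed compact set, so their increments are $O(1/\tau)$. ∎

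### A.7. Proof of Lemma 7

Let $\mathcal K$ be the closure of the cone. It is invariant under conjugation by permutations of the sites.

For $0<\theta<\frac12$, define the partial averaging $W_{il}(\theta)=I-\theta e_{il}e_{il}^\top$. Call a product $W=W_N\cdots W_1$ of such matrices *admissible* if there is a vector $v$ such that $v$ and all $W_s\cdots W_1v$ have their entries in the same strict order.

**(a) Admissible products belong to $\mathcal K$.** By induction on the number of factors, we construct a circuit with two properties. First, all differences $u_i-u_l$ with $v_i>v_l$ increase along every trajectory. Second, from some time on all $g_{il}$ have reached their final values, and
$$u(t)=Wz+t\,Wv+\text{const}.$$
For $W=I$, take all $g_{il}=0$.

To append a factor $W_{il}(\theta)$, put $r=u_i-u_l$ and $\omega=\langle e_{il},Wv\rangle>0$. Add to $g_{il}$ a smooth step $g$ of height $\theta\omega$, located beyond $2$ and beyond all values of $r$ reached so far. The earlier motion is unchanged. The later velocity lies on the segment from $Wv$ to $W_{il}(\theta)Wv$, so all differences continue to increase.

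The coordinate $r$ now solves $\dot r=\omega-2g(r)>0$. Solutions of this equation are time translates of one another. Passing the step therefore multiplies their differences by the ratio of the speeds, which is $1-2\theta$. The component orthogonal to $e_{il}$ is only translated. This is exactly the action of $W_{il}(\theta)$, which completes the induction.

**(b) Some admissible product has negative trace on $E$.** Since $n\ge3$, we can choose $1/n<\theta<1/2$. Take $v_1=1$ and $v_n=-1$, with the other entries strictly decreasing and close enough to zero that $W_{1n}(\theta)$ preserves the order.

Partial averaging of neighboring sites always preserves a strictly decreasing order. High powers of $\prod_{i\le n-2}W_{i,i+1}(1/4)$ converge to complete averaging of the sites $1,\dots,n-1$. On $E$, this limit is the orthogonal projection $\Pi_n$ onto $\bar e_n=e_n-\mathbf 1/n$. In the same way, we can approximate the projection $\Pi_1$ onto $\bar e_1=e_1-\mathbf 1/n$. Thus $\Pi_1\Pi_nW_{1n}(\theta)$ is a limit of admissible products. Its trace is
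$$\frac{\langle\bar e_1,\bar e_n\rangle\,\langle\bar e_n,W_{1n}(\theta)\bar e_1\rangle}{(1-1/n)^2}=-\frac{n\theta-1}{(n-1)^2}<0.$$

**(c) Every admissible $W$ satisfies $\pm W\in\mathcal K$.** The average of all permutation conjugates of $W$ is $\frac{\operatorname{tr}W}{n-1}I$ on $E$. By (a) and (b), it follows that $\pm I\in\mathcal K$. Then $-W$ is a multiple of $I$ plus the sum of the remaining conjugates, so $-W\in\mathcal K$.

For small $\theta$, the product $W_{il}(\theta)W$ is also admissible. Subtracting it from $W$ gives $\pm e_{il}e_{il}^\top W\in\mathcal K$.

**(d) Nonlinear maps.** Start from the circuit for an admissible $W$. Add a small step $\epsilon g$ to $g_{il}$ as in (a), but stop the circuit while the trajectories are passing it. Let $G(r)=\int_{-\infty}^rg$, and let $Wz+o$ be the unperturbed position at the stopping time. First-order perturbation gives, in $C^1(\mathbb B)$,
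$$\phi_\epsilon(z)=Wz+o-\frac\epsilon\omega\,G\bigl(\langle e_{il},Wz+o\rangle\bigr)e_{il}+O(\epsilon^2).$$
By (c), we may subtract $Wz+o$, divide by $\epsilon$, and pass to the limit within $\mathcal K$.

If the stopping time is late enough, $G''=g'$ can be any smooth nonnegative function on the relevant interval. The affine part of $G$ can be adjusted freely by (c). Hence $\mathcal K$ contains
$$z\mapsto\chi\bigl(\langle W^\top e_{il},z\rangle\bigr)\,e_{il}\tag{15}$$
for every smooth concave $\chi$. The product $W$ is also admissible for $-v$, which reverses the orientation of the pair and yields every smooth convex $\chi$. Taking sums, (15) belongs to $\mathcal K$ for every smooth $\chi$.

**(e) Density.** Fix $i\ne l$. For small positive $\theta_m$, the product $W=\prod_{m\ne i}W_{im}(\theta_m)$ is admissible. At $\theta=0$, the partial derivatives of $W^\top e_{il}$ are
$$-\langle e_{im},e_{il}\rangle\,e_{im},\qquad m\ne i.$$
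The inner products equal $1$ or $2$, so these vectors form a basis of $E$. The vectors $W^\top e_{il}$ therefore cover a nonempty open subset of $E$.

As $\xi$ ranges over a nonempty open set, the powers $\langle\xi,z\rangle^r$ span all homogeneous polynomials of degree $r$ [21]. Since the $e_{il}$ span $E$, (15) shows that $\mathcal K$ contains every polynomial vector field. These are dense in $C^1(\mathbb B,E)$. ∎

### A.8. Proof of Theorem 8

By Lemma 7, there are circuit maps $\phi_k$, coefficients $\mu_k>0$ and a constant $o\in E$ such that
$$\Bigl\|V+o+\sum_k\mu_k\phi_k\Bigr\|_{C^1(\mathbb B)}<\delta/3.$$
Put $m=1+\sum_k\mu_k$, and apply Lemma 6 with accuracy $\delta/(3m)$. Give input $k$ the weight $\mu_k/m$. Add a single-atom input with weight $1/m$ and cost vector $\Omega(o-\sum_k\mu_ko_k)$. By (3),
$$\Bigl\|\frac m\Omega\,\Phi(\Omega z/\tau)+V(z)\Bigr\|_{C^1(\mathbb B)}<\frac{2\delta}3+O(1/\tau).$$
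The mirror flow therefore simulates $V$ in the coordinate $z=\tau\alpha/\Omega$, with $\kappa=\tau/m$. For the softmax flow, $nH(\Omega z/\tau)=I+O(1/\tau)$ in $C^1$, so the same holds with $\kappa=\tau/(nm)$. The bounds on the size and on the cost range follow from Lemma 6.

The row sums of each returned plan are exact. Its column sums $\hat b$ satisfy
$$\log(\hat b_j/b_j)=\operatorname{lse}(f^\tau-c_j)-\operatorname{lse}(f^{\tau-1}-c_j).$$
The oscillation of this vector is at most $\operatorname{osc}(f^\tau-f^{\tau-1})\le C/\tau$ for the inputs from Lemma 6, and zero for the single atom. Since $\hat b$ and $b$ both sum to one, each entry lies in $[-C/\tau,C/\tau]$. ∎

### A.9. Proof of Proposition 10

For one input, put $\epsilon_t=\max\mathcal D_a-\mathcal D_a(f^t)$. For $t\ge1$ we have $\operatorname{osc}(f^t-f^*)\le2R$, so concavity gives $\epsilon_t\le R\|a-\nabla\Psi(f^t)\|_1$. Pinsker's inequality and (9) then yield $2R^2(\epsilon_t-\epsilon_{t+1})\ge\epsilon_t^2$. Hence $\epsilon_\tau\le2R^2/(\tau-1)$.

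Now let $f_k^*$ be the exact potential of input $k$ at $a^*$. It maximizes $\mathcal D_{a^*}$, and (9) gives $\max\mathcal D_a\ge\mathcal D_a(f_k^*)+\mathrm{KL}(a\|a^*)$. Therefore
$$\langle a-a^*,f_k^\tau\rangle=\mathcal D_a(f_k^\tau)-\mathcal D_{a^*}(f_k^\tau)\ge\mathrm{KL}(a\|a^*)+\langle a-a^*,f_k^*\rangle-\frac{2R^2}{\tau-1}.$$
Averaging over $k$ removes the middle term. Insert the result into (10) with $a^\circ=a^*$, integrate over $[0,S]$, and divide by $S$. ∎
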